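\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\ee}{\mathcal E}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\vspace{0.3cm}\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf Characterization via equilibrium distributions of higher order: uniqueness can fail from order four on}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\begin{center}{\bf Abstract}\end{center}
\noindent
Let $X_{(k)}$ follow the $k$th-order equilibrium distribution of a random variable $X\ge0$. We consider the equation $X_{(k)}\eqd X+TX_{(k)}$, in which $T\ge0$ is given and the distribution of $X$ is unknown. For $k=1$ and $\E[T]<1$, Hu, Lin and Stoyanov showed that it characterizes a distribution up to scale. We prove that, for every $k$, a solution exists if and only if $\sum_nT_1\cdots T_n<\infty$ almost surely, where the $T_n$ are independent copies of $T$. One solution is then a {\it mixture of exponential distributions}. It is the only solution up to scale if $k\le2$, and also if $k=3$ and either $T$ is constant or $\E[T]\le1/10$. For every $k\ge4$ there is a {\it continuum of solutions} with the same mean when $T$ is exponential with any mean in $(0,1)$, and also when $T$ is a constant $p<1$ close enough to $1$. For $k=4$, any $p>20/21$ will do. Thus a small mean of $T$ guarantees a characterization precisely when $k\le3$.
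}

\head{1. Introduction}

This paper is about equations which tie an unknown distribution to one of its iterated equilibrium distributions. We ask when such an equation can be solved, and when it has only one solution and so characterizes a distribution.

Pitman and Yor \cite{PY} asked for which $T$ the equation $Z\eqd X+TZ$ is solvable when $Z$ is the length-biased version of $X$. The answer is due to Iksanov \cite{I02,I04}, who related the problem to fixed points of smoothing transforms; see also Hu and Lin \cite{HL}. Hu, Lin and Stoyanov \cite{HLS} placed it in a family of power-mixture equations. In their Example 3 the length-biased variable is replaced by a variable $X_{(1)}$ with the equilibrium density $\Prob[X>x]/\E[X]$. They prove that
\[
X_{(1)}\eqd X+TX_{(1)}
\]
has exactly one solution with a given mean $\mu$ and finite variance if and only if $\E[T]<1$. For a constant $T=p\in[0,1)$ this solution is
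\begin{equation}
F(x)=1-(1-p)\,e^{-(1-p)x/\mu},\quad x\ge0. \tag{1}
\end{equation}

Equilibrium distributions of higher order, which go back to Harkness and Shantaram \cite{HS}, occur in \cite{HLS} only as a tool. For the distribution (1) they all coincide with one exponential distribution. Hence (1) also solves the equation when $X_{(1)}$ is replaced by $X_{(2)}$, $X_{(3)}$, and so on. This suggests our question.

\smallskip
{\it Does the equation still characterize a distribution when the equilibrium distribution is taken of order $k$?}
\smallskip

For $T=0$ it does, at every order: by the theorem of Lau and Rao \cite{LR} on the integrated Cauchy equation, only exponential distributions satisfy $X_{(k)}\eqd X$. One might therefore expect the order to be irrelevant. We show that there is a change between $k=3$ and $k=4$. Up to order three the characterization holds for every constant $T<1$ and for every $T$ of small mean. From order four on, both statements are false. We also settle existence for all $k$ and $T$, and uniqueness for $k=2$ and all $T$. Uniqueness for $k=3$ and arbitrary $T$ is left open.

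We know of no earlier treatment of the case $k\ge2$, $T\not\equiv0$. Its difficulty is that the equation for the transform contains moments of $X$ which are not prescribed, so the contraction argument of \cite{HLS} does not apply. We use a factorization of Wiener--Hopf type instead. For $k=2$ it is a case of Rogers' factorization \cite{R} for L\'evy processes with completely monotone jumps. The interlacing of zeros and poles in its proof is familiar from that subject; see Kuznetsov, Kyprianou and Pardo \cite{KKP}. Non-uniqueness is known for the different equation $X_{(1)}\eqd cX$ with $c>1$; see Vardi, Shepp and Logan \cite{VSL}.

Section 2 contains the results and Section 3 the examples. Four lemmas are collected in Section 4 and are used for the proofs in Section 5. Section 6 lists what remains open.

\head{2. Formulation of the problem. Main results}

Fix an integer $k\ge1$. Let $0\le X\sim F$ have moments $m_j=\E[X^j]$, with $0<m_k<\infty$, and put $b_j=m_j/j!$. Applying the equilibrium operation $k$ times gives a random variable $X_{(k)}$ with the nonincreasing density
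\begin{equation}
f_{(k)}(x)=\frac{\E[(X-x)^{k-1};\,X>x]}{(k-1)!\,b_k},\quad x>0. \tag{2}
\end{equation}
Its moments are $\E[X_{(k)}^n]=n!\,b_{n+k}/b_k$. Given $T\ge0$, we call $X$, or $F$, a {\it solution} if
\begin{equation}
X_{(k)}\eqd X+T\,X_{(k)}, \tag{3}
\end{equation}
the three variables on the right being independent. Positive multiples of a solution are solutions, so we count solutions with a fixed mean $\mu\in(0,\infty)$.

Let $T_1,T_2,\ldots$ be independent copies of $T$, and put $\Pi_0=1$, $\Pi_n=T_1\cdots T_n$. We call $T$ {\it admissible} if
\[
S:=\sum_{n\ge0}\Pi_n<\infty\quad\text{a.s.}
\]
This holds if $\E[\log T]<0$, and in particular if $\E[T]<1$. By Goldie and Maller \cite{GM} it is equivalent to $\Pi_n\to0$ a.s., which is Iksanov's condition \cite{I04} for the Pitman--Yor problem. We will not need this equivalence.

Throughout, $\ee$ is a standard exponential variable, independent of all other variables. A {\it mixture of exponentials} is the distribution of $\ee V$, where $V\ge0$; the distribution of $V$ is its {\it mixing distribution}. An atom at zero is allowed.

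\head{Theorem 1.} {\it For each $k\ge1$, Eq.\,(3) has a solution if and only if $T$ is admissible. In that case it has a solution which is a mixture of exponentials. For any solution, $m_{k+1}<\infty$ if and only if $\E[T]<1$, and then}
\begin{equation}
m_{k+1}=\frac{(k+1)\,\mu\,m_k}{1-\E[T]}. \tag{4}
\end{equation}

\head{Theorem 2.} {\it Let $T$ be admissible. Eq.\,(3) has exactly one solution with mean $\mu$ in each of the following cases:\\
(a) $k\le2$;\\
(b) $k=3$, and either $T$ is constant or $\E[T]\le1/10$;\\
(c) $k\ge4$, $T\le1$ a.s.\ and $\E[T]\le\varepsilon_k$, where $\varepsilon_k>0$ depends only on $k$.}

\smallskip
For $k=1$, existence and uniqueness are in substance known \cite{HLS,I04}, and they are included for completeness. Theorems 1 and 2 give the exact analogue at order two of the result in \cite{HLS}. They also identify the shape of the solution at both orders.

\head{Corollary 1.} {\it Let $k\in\{1,2\}$. Then $\E[T]<1$ if and only if Eq.\,(3) has exactly one solution with mean $\mu$ and $m_{k+1}<\infty$. This solution is a mixture of exponentials.}

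\smallskip
The next theorem shows that the condition $T\le1$ cannot be dropped from Theorem 2(c).

\head{Theorem 3.} {\it Let $T\not\equiv0$ be admissible, and let its distribution be a mixture of exponentials.\\
(a) If $k\le3$, every solution to Eq.\,(3) is a mixture of exponentials.\\
(b) If $k\ge4$, there is a family of distinct solutions with mean $\mu$, indexed by a ball in $\mathbb R^{2\lfloor k/4\rfloor}$. Exactly one member of this family is a mixture of exponentials.}

\smallskip
The condition on $\E[T]$ cannot be dropped either, even for constant $T$.

\head{Theorem 4.} {\it Let $k\ge4$ and $T=p\in(0,1)$. Let $n$ be the number of zeros of
\[
(1-p)z^k+pz-1
\]
with $\re z>1$. If $n>0$, then (1) belongs to a family of distinct solutions with mean $\mu$, indexed by a ball in $\mathbb R^n$. Each of them has an atom of mass $p$ at zero, a positive density on $(0,\infty)$ and a finite exponential moment. Moreover, $n=2\lfloor k/4\rfloor$ for all $p$ close enough to $1$.}

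\smallskip
Theorems 2, 3 and 4 together give the following answer to our question.

\head{Corollary 2.} {\it For an integer $k\ge1$, the following are equivalent:\\
(i) $k\le3$;\\
(ii) there is $c>0$ such that Eq.\,(3) has exactly one solution with mean $\mu$ whenever $\E[T]<c$;\\
(iii) for every $p\in[0,1)$, the distribution (1) is the only solution with mean $\mu$ to Eq.\,(3) with $T=p$.}

\head{3. Examples}

\head{Example 1.} Let $T=p\in(0,1)$. Eq.\,(3) says that the autoregression $W_n=pW_{n-1}+X_n$ has as its stationary distribution the $k$th-order equilibrium distribution of its innovations. For $k\le3$ this singles out the exponential autoregression of Gaver and Lewis \cite{GL}, whose innovations follow (1).

Divide the polynomial in Theorem 4 by $(1-p)(z-1)$ and put $z=1+u$. For $k=4$ and $k=5$ we get, respectively,
\[
u^3+4u^2+6u+3+\frac1{1-p}\qquad\text{and}\qquad u^4+5u^3+10u^2+10u+4+\frac1{1-p}.
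\]
By the Routh--Hurwitz criterion, these have zeros with $\re u>0$ exactly when the constant term exceeds $24$ and $16$, respectively. So the characterization fails for $k=4$ if $p>20/21$, and for $k=5$ if $p>11/12$.

\head{Example 2.} Let $k\ge4$. We perturb the characterization $X_{(k)}\eqd X$ of the exponential distribution in two ways. If $T$ is uniform on $[0,t]$ and $t$ is small, Eq.\,(3) has one solution with mean $\mu$. If $T$ is exponential with mean $t\in(0,1)$, it has a continuum of them, however small $t$ is. All of them have $m_{k+1}<\infty$ and satisfy (4).

\head{Example 3.} Let $\Prob[T=1]=t=1-\Prob[T=0]$, with $0<t<1$. Then Eq.\,(3) becomes
\[
X_{(k)}\eqd X_1+\cdots+X_N,\qquad \Prob[N=j]=(1-t)t^{j-1},\quad j\ge1,
\]
where $N$ and the copies $X_j$ of $X$ are independent. A solution always exists. It is unique up to scale for all $t$ if $k\le2$, and for small $t$ at every order.

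\head{4. Four Lemmas}

By the {\it transform} of $X\sim F$ we mean $\varphi(z)=\E[e^{zX}]$, $\re z\le0$, which is the Laplace--Stieltjes transform $\hat F(-z)$. Taylor's formula and (2) show that the transform $w$ of $X_{(k)}$ satisfies
\begin{equation}
\varphi(z)=P(z)+b_kz^kw(z),\qquad P(z)=\sum_{j=0}^{k-1}b_jz^j. \tag{5}
\end{equation}
We call $X$ {\it normalized} if $b_k=1$. Rescaling gives a bijection between normalized solutions and solutions with mean $\mu$. For normalized $X$, Lyapunov's inequality gives $b_j\le(k!)^{j/k}/j!$ for $j\le k$. Hence
\begin{equation}
\E[X]\le(k!)^{1/k}\le k,\qquad f_{(k)}\le b_{k-1}\le k,\qquad P(1)\le e^k. \tag{6}
\end{equation}
Distributions always carry the topology of weak convergence.

\head{Lemma 1.} {\it Let $X,Y\ge0$ be independent, with transforms $\varphi$ and $y$. Then $X$ is normalized and $X_{(k)}\eqd X+Y$ if and only if $\varphi(z)(1-z^ky(z))$ is a polynomial of degree less than $k$. In this case}
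\begin{equation}
\varphi(z)\,(1-z^ky(z))=P(z). \tag{7}
\end{equation}

\noindent{\bf Proof.} If $b_k=1$ and $w=\varphi y$, then (7) follows from (5). Conversely, let the product be a polynomial $Q$ of degree less than $k$. Then $\varphi(z)=Q(z)+z^k(1+o(1))$ as $z\uparrow0$. Whenever $m_j<\infty$, monotone convergence gives
\[
z^{-j-1}\Big(\varphi(z)-\sum_{i\le j}b_iz^i\Big)=\E\int_0^Xe^{zu}\,\frac{(X-u)^j}{j!}\dd u\ \longrightarrow\ b_{j+1}\in[0,\infty],\quad z\uparrow0.
\]
Induction on $j$ yields $Q=P$ and $b_k=1$. Now (5) gives $w=\varphi y$. \hfill$\square$

\smallskip
The transform $\E[(1-zV)^{-1}]$ of a mixture of exponentials extends analytically to $\mathbb C\setminus[0,\infty)$ and has no zeros there. Indeed, it is positive for $z<0$, and for nonreal $z$ it has nonzero imaginary part unless $V\equiv0$. Note also that $b_j=\E[V^j]$.

\head{Lemma 2.} {\it Let $\eta$ be a distribution on $[0,\infty)$. Put $y(z)=\int(1-zv)^{-1}\eta({\rm d}v)$ and $\Delta(z)=1-z^ky(z)$.\\
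(i) There is exactly one mixture of exponentials $F_\eta$ whose transform $\varphi_\eta$ makes $P_\eta=\varphi_\eta\Delta$ a polynomial of degree less than $k$. The degree of $P_\eta$ is $k-1$, and its zeros are those of $\Delta$ in $\mathbb C\setminus[0,\infty)$. Both $P_\eta$ and the mixing distribution $\sigma_\eta$ of $F_\eta$ depend continuously on $\eta$.\\
(ii) If $\eta\ne\delta_0$, then $P_\eta$ has no zeros on the imaginary axis and exactly $2\lfloor k/4\rfloor$ zeros with $\re z>0$.\\
(iii) If $\eta$ has unbounded support, so has $\sigma_\eta$.}

\smallskip
\noindent{\bf Proof.} (i) First let $\eta$ consist of an atom at $0$ and atoms at $v_1>\cdots>v_l>0$. Then $\Delta(z)\prod_i(1-zv_i)$ is a polynomial of degree $l+k$. The points $1/v_i$ cut $(0,\infty)$ into $l+1$ intervals. On each of them $\Delta$ is positive near the left end and tends to $-\infty$ at the right end. So $\Delta$ has zeros
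\[
0<\lambda_0<1/v_1<\lambda_1<\cdots<1/v_l<\lambda_l.
\]
Put
\[
\varphi(z)=\frac{\prod_{i=1}^l(1-zv_i)}{\prod_{j=0}^l(1-z/\lambda_j)}=\sum_{j=0}^l\frac{c_j}{1-z/\lambda_j},\qquad c_j=\frac{\prod_i(1-\lambda_jv_i)}{\prod_{i\ne j}(1-\lambda_j/\lambda_i)}.
\]
The numerator and the denominator of $c_j$ each have $j$ negative factors. Thus $c_j>0$, and $\sum c_j=\varphi(0)=1$. Also $\varphi\Delta$ is a polynomial of degree $k-1$, as required.

Now let $\eta_n\to\eta$, and suppose that each $\eta_n$ has such a factorization, with mixing distribution $\sigma_n$. By Lemma 1, $\int v^k\dd\sigma_n=1$. So along a subsequence $\sigma_n$ converges together with its moments of order less than $k$, and (7) passes to the limit. The finitely supported distributions above are dense, so this proves existence for all $\eta$.

By Lemma 1, $P_\eta$ has the positive coefficients $b_0,\ldots,b_{k-1}$, so it has no zeros on $[0,\infty)$. Elsewhere its zeros are those of $\Delta$, with multiplicities, because $\varphi_\eta$ has none. Together with $P_\eta(0)=1$, this determines $P_\eta$ and hence $F_\eta$. Continuity follows from uniqueness and the subsequence argument.

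(ii) For real $t\ne0$, the real and imaginary parts of $y(it)$ are both nonzero. So $(it)^ky(it)$ is not real, and $\Delta(it)\ne0$. By continuity, the number of zeros of $P_\eta$ with $\re z>0$ is constant on the convex set $\{\eta\ne\delta_0\}$.

We compute it for $\eta=\delta_v$ with small $v>0$. The zeros of $\Delta$ solve $z^k+vz=1$, so they are
\[
\omega-v\omega^2/k+O(v^2),\qquad \omega^k=1.
\]
The zero near $1$ is positive, and the others are the zeros of $P_\eta$. The real part is positive exactly when $\re\omega\ge0$, since the first-order correction at $\omega=\pm i$ is $v/k$. There are $2\lfloor k/4\rfloor$ such $\omega\ne1$.

(iii) If $\sigma_\eta$ has bounded support, then $X\sim F_\eta$ and $X_{(k)}$ have a finite exponential moment. By Lemma 1, so has a variable with transform $y$. This forces $\eta$ to have bounded support. \hfill$\square$

\head{Lemma 3.} {\it For $i=1,2$, let $\varphi_i,w_i,P_i$ belong, as in (5), to normalized solutions of Eq.\,(3), and put $y_i(z)=\E[w_i(Tz)]$. Then
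\begin{equation}
P_1\,(w_2-w_1)=(P_2-P_1)\,w_1+\varphi_1\varphi_2\,(y_2-y_1). \tag{8}
\end{equation}
If $\zeta^ky_1(\zeta)=1$, then $P_1(\zeta)=0$ and}
\begin{equation}
(P_2-P_1)(\zeta)=\zeta^k\varphi_2(\zeta)\,(y_1-y_2)(\zeta). \tag{9}
\end{equation}

\noindent{\bf Proof.} By (7) and $w_i=\varphi_iy_i$,
\[
P_1w_2-P_2w_1=\varphi_1\varphi_2\big[(1-z^ky_1)y_2-(1-z^ky_2)y_1\big]=\varphi_1\varphi_2(y_2-y_1).
\]
This is (8). The second claim is (7) evaluated at $\zeta$. \hfill$\square$

\smallskip
For constant $T$, the reciprocal of $w$ will satisfy the following linear equation.

\head{Lemma 4.} {\it Let $0<p<1$, $b>0$ and $k\ge2$, and let $P$ be a polynomial of degree $k-1$ with $P(0)=1$.\\
(i) The equation
\begin{equation}
P(z)H(z)=H(pz)-bz^k \tag{10}
\end{equation}
has the meromorphic solution
\[
H_P(z)=\frac1{\prod_{j\ge0}P(p^jz)}-\sum_{l\ge0}\frac{b\,(p^lz)^k}{\prod_{j=0}^lP(p^jz)}.
\]
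Its poles lie among the points $p^{-j}\zeta$, where $j\ge0$ and $P(\zeta)=0$. Away from these points it is analytic in $z$ and in the coefficients of $P$. Any analytic solution in $\re z<0$ with limit $1$ at $0$ coincides there with $H_P$.\\
(ii) If $H$ is entire and $P(z)H(z)-H(pz)$ is a polynomial of degree at most $k$, then $H$ is a polynomial of degree at most one.}

\smallskip
\noindent{\bf Proof.} Since $P(p^jz)=1+O(p^j)$ locally uniformly, the product and the series converge. Iterating (10) gives (i). For (ii), let $M(r)=\max_{|z|\le r}|H(z)|$. For large $r$ we have $M(r)\le Cr^{1-k}(M(r)+r^k)$. Hence $M(r)=O(r)$. \hfill$\square$

\head{5. Proofs of the main results}

\head{Proof of Theorem 1.}

\smallskip\noindent{\it Step 1 (Necessity).} Let $X$ be a solution, and let $X_1,X_2,\ldots$ be independent copies of it, independent of the $T_n$. Iterating Eq.\,(3) shows that the partial sums of $\sum_{n\ge0}\Pi_nX_{n+1}$ are stochastically smaller than $X_{(k)}$. So this series converges a.s.

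Conditioning on the $T_n$, we get $\prod_n\hat F(\Pi_n)>0$, and hence $\sum_n(1-\hat F(\Pi_n))<\infty$, a.s. By concavity, $1-\hat F(s)\ge(1-\hat F(1))\min(s,1)$. Therefore $S<\infty$ a.s.

In particular $\Pi_n\to0$, and the iteration gives
\begin{equation}
X_{(k)}\eqd\sum_{n\ge0}\Pi_nX_{n+1}. \tag{11}
\end{equation}
Taking means, we obtain $b_{k+1}/b_k=\mu\sum_n(\E[T])^n$. This proves the statement about $m_{k+1}$.

\smallskip\noindent{\it Step 2 (Sufficiency).} Let $T$ be admissible. Consider the following condition on a random variable $W\ge0$:
\begin{equation}
\E[e^{-sW}]\ge\E[e^{-skS}],\quad s\ge0. \tag{12}
\end{equation}
If $W$ satisfies (12) and $X$ is normalized, then $X+TW$ satisfies (12). Indeed, $\E[e^{-sX}]\ge e^{-sk}$ by (6) and Jensen's inequality, and $S\eqd1+TS$.

Let $\mathcal V$ be the set of distributions of those $V\ge0$ for which $W=\ee V$ satisfies (12). It is convex and closed, and it contains $\delta_0$. It is also tight, because the right side of (12) tends to $1$ as $s\to0$.

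For $V$ with distribution in $\mathcal V$, let $\eta$ be the distribution of $TV$, and take $X\sim F_\eta$. By Lemmas 1 and 2, $X$ is normalized and
\[
X_{(k)}\eqd X+T\ee V.
\]
By (5), $X_{(k)}$ follows the mixture of exponentials with mixing distribution $v^k\sigma_\eta({\rm d}v)$. This mixing distribution therefore lies in $\mathcal V$, and we have a map of $\mathcal V$ into itself. The map is continuous, since $\sigma_\eta$ is continuous in $\eta$ and $v^k\sigma_\eta({\rm d}v)$ always has mass $1$. By the Schauder--Tychonoff theorem it has a fixed point. The corresponding $F_\eta$ solves Eq.\,(3). \hfill$\square$

\head{Proof of Theorem 2.} Take two normalized solutions $F_1,F_2$, with means $\mu_1,\mu_2$ and with the notation of Lemma 3. It suffices to prove $w_1=w_2$, because $\varphi_i=w_i/y_i$ on the negative axis. Write $\tau=\E[T]$.

\smallskip\noindent{\it Step 1 ($k=1$).} Here $P_1=P_2=1$. Iterating (8) gives
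\[
|(w_2-w_1)(z)|\le\E\,|(w_2-w_1)(\Pi_nz)|,
\]
and the right side tends to $0$.

\smallskip\noindent{\it Step 2 ($k=2$).} By (2), the density $f_i$ with transform $w_i$ satisfies $f_i(0)=\mu_i$ and $f_i'=-\bar F_i$, where $\bar F_i=1-F_i$. Put $D=f_2-f_1$. Let $G$ be the density of the signed measure with transform $\varphi_1\varphi_2(y_2-y_1)$; the atoms at zero coming from $\{T=0\}$ cancel. Random scaling and convolution with distributions do not increase total variation, so
\[
\|G\|_1\le\|D\|_1,\qquad \int_0^\infty G=0.
\]
We have $P_i=1+\mu_iz$ and $zw_i(z)=-\mu_i-\int_0^\infty e^{zx}f_i'(x)\dd x$. Thus (8) says that
\[
D-\mu_1D'=D(0)\bar F_1+G\quad\text{a.e.}
\]
Put $g(u)=e^{-u/\mu_1}$. Since $D$ is bounded,
\[
D(x)=\frac1{\mu_1}\int_x^\infty g(u-x)\big(D(0)\bar F_1(u)+G(u)\big)\dd u.
\]
Setting $x=0$ and using $\int\bar F_1=\mu_1$, we find $D(0)\int(1-g)\bar F_1=\int gG$. Integrating $|D(x)|$ over $x>0$ then gives
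\[
\|D\|_1\le|D(0)|\int(1-g)\bar F_1+\int(1-g)|G|=\Big|\int gG\,\Big|+\int(1-g)|G|.
\]
If $G\ne0$, it takes both signs, and the right side is strictly less than $\|G\|_1\le\|D\|_1$. This is impossible. So $G=0$, and then $D=0$.

\smallskip\noindent{\it Step 3 ($k=3$, $T=p$).} Admissibility means $p<1$, and $p=0$ is covered by Step 4. Let $0<p<1$, and consider any normalized solution. The density $f=f_{(3)}$ is nonincreasing, and
\[
zw(z)=-f(0)+\int_0^\infty e^{zx}|f'(x)|\dd x.
\]
For $\re z<0$ the integral has modulus less than $f(0)$. So $H=1/w$ is analytic in $\re z<0$. By (7) and $w(z)=\varphi(z)w(pz)$, it satisfies (10) with $b=1$. Hence $H=H_P$ there.

The polynomial $P$ is quadratic with positive coefficients, so its zeros have $\re z<0$. All possible poles of $H_P$ therefore lie in the half-plane where it is analytic. Thus $H_P$ is entire, and it is linear by Lemma 4(ii). So $X_{(3)}$ is exponential, and $\varphi(z)=H(pz)/H(z)$ is the transform of a distribution of the form (1).

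\smallskip\noindent{\it Step 4 ($k=3$, $\tau\le1/10$).} By (6) and (11),
\[
|y_1(z)-1|\le\frac{6^{1/3}\tau}{1-\tau}\,|z|\le0.21\,|z|,\quad \re z\le0.
\]
On the circle $|z-e^{2\pi i/3}|=0.2$ we have
\[
|1-z^3|\ge0.2\,(\sqrt3-0.2)^2>0.46,\qquad |z^3(y_1(z)-1)|\le0.21\cdot1.2^4<0.44.
\]
By Rouch\'e's theorem, $1-z^3y_1$ has a zero $\zeta=-re^{-i\vartheta}$ inside the circle. Here $r<1.2$ and $|\vartheta-\pi/3|<\arcsin0.2$, which gives
\[
\cos\vartheta>0.31,\qquad \sin\vartheta\cos\vartheta>0.3.
\]
The zeros of $P_1$ are $\zeta$ and $\bar\zeta$. So, for real $u$,
\[
|P_1(iru)|^2=(1-u^2)^2+4u^2\cos^2\vartheta\ge(1+u^2)^2\cos^2\vartheta.
\]

Let $d$ be the supremum of $|w_2(z)-w_1(z)|/|z|$ over $\re z\le0$, $z\ne0$. It is finite because both equilibrium distributions have finite means. Moreover $|y_2(z)-y_1(z)|\le\tau d|z|$.

Write $P_2-P_1=z(\alpha+\beta z/r)$ with real $\alpha,\beta$. By (9), $|\alpha-\beta e^{-i\vartheta}|\le r^3\tau d$. Hence $|\alpha|$ and $|\beta|$ are at most $r^3\tau d/\sin\vartheta$. At $z=iru\ne0$, (8) gives
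\[
\frac{|w_2(z)-w_1(z)|}{|z|}\le\frac{|\alpha+i\beta u|+\tau d}{(1+u^2)\cos\vartheta}\le\Big(\frac{1.2^3}{0.3}+\frac1{0.31}\Big)\tau d\le9\tau d.
\]
The Phragm\'en--Lindel\"of principle extends this bound to the half-plane. Thus $d\le0.9\,d$, so $d=0$.

\smallskip\noindent{\it Step 5 ($k\ge4$, $T\le1$, $\tau$ small).} We first enlarge the half-plane. All constants in this step depend only on $k$. Fix $\cos(2\pi/k)<\rho<\rho_1<1$, and consider any normalized solution.

Since $\E[T^j]\le\tau<1$ for $j\ge1$, (11) and Minkowski's inequality show that $m_j<\infty$ implies $\E[X_{(k)}^j]<\infty$, that is, $m_{j+k}<\infty$. So all moments are finite, and $w=(P+z^kw)y$ holds as an identity of formal power series with nonnegative coefficients. For $j\ge1$, the $j$th coefficient of $y$ is at most $\tau$ times that of $w$. By (6), every partial sum $h$ of the series $w$ therefore satisfies
\[
h(x)\le\big(e^k+\rho_1^k\,h(x)\big)\big(1+\tau h(x)\big),\quad 0\le x\le\rho_1.
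\]
Put $B=2e^k/(1-\rho_1^k)$. For small $\tau$ this inequality excludes $h(x)=B$. As $h(0)=1$, we get $h(\rho_1)<B$, and so $w(\rho_1)\le B$.

It follows that $w$, $\varphi$ and $y$ are analytic and bounded by $B$ in $\re z<\rho_1$, where (7)--(9) remain valid. The half-plane $\Omega=\{\re z\le\rho\}$ is preserved under multiplication by $T$. On $\Omega$ we have $|w(z)-1|\le C|z|$ by Cauchy's estimate, and hence $|y(z)-1|\le C\tau|z|$.

All $k$th roots of unity except $1$ lie in the interior of $\Omega$. For small $\tau$, Rouch\'e's theorem gives a zero of $1-z^ky_1$ near each of them. These are all the zeros of $P_1$. Consequently $|P_1(z)|\ge c(1+|z|)^{k-1}$ on the line $\re z=\rho$, with $c>0$.

Define $d$ as in Step 4, with the supremum now taken over $\Omega$. By (9) and interpolation at $0$ and at the zeros of $P_1$, the coefficients of $P_2-P_1$ are at most $C\tau d$ in modulus. Then (8) and the Phragm\'en--Lindel\"of principle give $d\le C'\tau d$. Hence $d=0$ for small $\tau$. \hfill$\square$

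\head{Proof of Theorem 3.} Write $T=\ee T'$. For {\it any} $W\ge0$, the product $TW$ follows a mixture of exponentials, with mixing distribution
\[
\eta=\text{the distribution of }T'W.
\]
So Lemma 2 applies to the transform $y$ of $TW$.

\smallskip\noindent{\it Step 1 (Part (a)).} Take $W=X_{(k)}$ for a normalized solution $X$. For $k\le3$, all $k-1$ zeros of $P_\eta$ have $\re z<0$, by Lemma 2(ii). By (7) they are zeros of $P$, with at least the same multiplicities. Thus $P=P_\eta$ and $F=F_\eta$.

\smallskip\noindent{\it Step 2 (An invariant set).} Let $k\ge4$ and $n=2\lfloor k/4\rfloor$, and let $U$ be uniform on $[0,1]$ and independent of $T$. Let $\mathcal K$ be the set of distributions of those $W$ which satisfy (12) and are stochastically larger than both $U/k$ and $TU/k$. This set is convex and compact. For brevity we write $W\in\mathcal K$.

Suppose that $W\in\mathcal K$, that $X$ is normalized and that $X_{(k)}\eqd X+TW$. Then $X_{(k)}\in\mathcal K$. Indeed, (12) is preserved, as shown earlier. The density of $X_{(k)}$ is at most $k$ by (6), so $X_{(k)}$ is stochastically larger than $U/k$. It is also stochastically larger than $TW$, hence than $TU/k$.

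The same observations apply to the solution constructed in Theorem 1, so $\mathcal K$ is not empty. Since $T$ is unbounded, $\eta$ has unbounded support for every $W\in\mathcal K$.

\smallskip\noindent{\it Step 3 (Other positive factorizations).} For $W\in\mathcal K$, let $P_\eta^+$ be the factor of $P_\eta$ which carries its $n$ zeros with $\re z>0$ and has $P_\eta^+(0)=1$. It is real and depends continuously on $W$. By compactness there is $\delta>0$ such that all these zeros lie in one compact subset of $\{\re z>2\delta\}$.

Let $Q$ be a real polynomial of degree at most $n$ with $Q(0)=0$, and let $\|Q\|$ be the Euclidean norm of its coefficients. Cauchy's formula, on a fixed contour around the zeros, gives
\[
\frac{Q(z)}{P_\eta^+(z)}=c+\int_0^\infty e^{zx}r(x)\dd x,\qquad |c|\le C\|Q\|,\quad |r(x)|\le C\|Q\|e^{-2\delta x}.
\]
Here and below $C$ does not depend on $W\in\mathcal K$.

Let $f_\eta(x)=\int_{(0,\infty)}v^{-1}e^{-x/v}\sigma_\eta({\rm d}v)$ be the density of $F_\eta$ on $(0,\infty)$. We claim that
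\begin{equation}
\int_{[0,x]}e^{-2\delta(x-u)}\dd F_\eta(u)\le Cf_\eta(x),\quad x>0. \tag{13}
\end{equation}
For a single component $\ee v$ of the mixture, the left side is at most $\delta^{-1}v^{-1}e^{-x/v}$ if $v\ge1/\delta$. If $0\le v<1/\delta$, it is at most
\[
e^{-\delta x/2}\,\E[e^{\delta v\ee/2}]\le2e^{-\delta x/2}.
\]
So the left side of (13) is at most $\delta^{-1}f_\eta(x)+2e^{-\delta x/2}$. On the other hand,
\[
f_\eta(x)\ge e^{-\delta x/2}\int_{(2/\delta,\infty)}v^{-1}\sigma_\eta({\rm d}v).
\]
The last integral is positive by Lemma 2(iii), and it is lower semicontinuous on $\mathcal K$. It is therefore bounded away from zero, which proves (13).

Consequently there is $\varepsilon>0$ such that, for $\|Q\|<\varepsilon$ and all $W\in\mathcal K$, the measure $(1+c)F_\eta+F_\eta*r$ is nonnegative. Its transform is
\begin{equation}
\varphi=\varphi_\eta\,\big(1+Q/P_\eta^+\big). \tag{14}
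\end{equation}
Since $\varphi(0)=1$, it is the distribution of a random variable $X$. Moreover,
\[
\varphi\,(1-z^ky)=P_\eta+Q\,P_\eta/P_\eta^+
\]
is a polynomial of degree less than $k$. By Lemma 1, $X$ is normalized and $X_{(k)}\eqd X+TW$.

\smallskip\noindent{\it Step 4 (Fixed points).} Fix $Q$ with $\|Q\|<\varepsilon$. By Step 2, the map $W\mapsto X_{(k)}$ just constructed sends $\mathcal K$ into itself. It is continuous, because $\varphi(z)y(z)$ is continuous in $W$ for each $z<0$. The Schauder--Tychonoff theorem gives a fixed point, and hence a normalized solution satisfying (14). Choose one such solution for each $Q$.

This solution determines $W\eqd X_{(k)}$, then $\eta$, and then $Q$ by (14). So different polynomials give different solutions. By the uniqueness in Lemma 2(i), the solution is a mixture of exponentials exactly when $Q=0$. \hfill$\square$

\head{Proof of Theorem 4.} Put $q=1-p$. Here it is convenient to fix the scale by $b_k=q$, so we use Lemma 4 with $b=q$. The solution (1) then corresponds to
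\[
P_0(z)=1+q(z+\cdots+z^{k-1}),\qquad H_{P_0}(z)=1-z,
\]
because $(z-1)P_0(z)=qz^k+pz-1$. We will vary the polynomial and keep the resulting measure positive.

\smallskip\noindent{\it Step 1 (The zeros of $P_0$).} A multiple zero of $qz^k+pz-1$ would have to equal $k/((k-1)p)$, where the derivative is positive. So the zeros $\zeta_1,\ldots,\zeta_{k-1}$ of $P_0$ are simple.

They lie on different rays from the origin. Indeed, none is positive, and at most one is negative by Descartes' rule. For a nonreal zero $re^{i\vartheta}$, the relation $qr^{k-1}\sin k\vartheta=-p\sin\vartheta$ determines $r$ from $\vartheta$.

As $q\to0$, these zeros are
\[
q^{-1/(k-1)}\,\omega-\frac1{k-1}+o(1),\qquad \omega^{k-1}=-1.
\]
Eventually the real part exceeds $1$ exactly when $\re\omega>0$. There are $2\lfloor k/4\rfloor$ such $\omega$, which proves the last claim of the theorem.

\smallskip\noindent{\it Step 2 (Prescribing the poles).} Let $P$ be a real polynomial of degree $k-1$, close to $P_0$, with $P(0)=1$ and zeros $\zeta_j(P)$. By Step 1 and Lemma 4(i), the numbers
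\[
e_j(P)=H_P\big(p\zeta_j(P)\big)-q\,\zeta_j(P)^k
\]
are analytic in $P$, and they vanish at $P_0$. If $e_j(P)=0$, then (10) shows that $H_P$ has no pole at $\zeta_j(P)$, and hence none on the ray through it.

Conjugate zeros give conjugate numbers $e_j$. Thus $P\mapsto(e_j(P))$ is a map between real spaces of dimension $k-1$. We claim that its derivative at $P_0$ is injective.

Denote derivatives in a direction $\dot P$ by dots. Differentiating (10), and using $P_0'(\zeta_j)\dot\zeta_j=-\dot P(\zeta_j)$, we obtain
\[
P_0(z)\dot H(z)=\dot H(pz)-(1-z)\dot P(z),\qquad \dot e_j=\dot H(p\zeta_j)-(1-\zeta_j)\dot P(\zeta_j).
\]
If all $\dot e_j$ vanish, the first identity shows that $\dot H$ is entire. As $\dot H(0)=0$, Lemma 4(ii) gives $\dot H(z)=cz$. At $z=1$ the identity reads $cP_0(1)=cp$. So $c=0$, and then $\dot P=0$. This proves the claim.

By the inverse function theorem, we may set $e_j=0$ for all $j$ with $\re\zeta_j(P_0)\le1$, and prescribe arbitrary small values, respecting conjugation, for the other $e_j$. This gives a family of distinct polynomials $P$ with $n$ real parameters. All limits below are taken as $P\to P_0$ within this family.

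\smallskip\noindent{\it Step 3 (Positivity).} Choose $\rho>1$ smaller than the real part of every zero of $P_0$ in $\re z>1$. Then $H=H_P$ is analytic in a fixed neighbourhood of $\Omega=\{\re z\le\rho\}$. By Lemma 4(i) and the maximum principle, $H(z)\to1-z$ locally uniformly on $\Omega$.

For large $z\in\Omega$, (10) gives $|H(z)|\le\frac12|H(pz)|+C|z|$. Since $p\Omega\subset\Omega$, iteration yields $|H(z)|\le C'(1+|z|)$ on $\Omega$, uniformly in $P$. Inserting this bound in (10), we get
\[
H(z)=-\alpha z+\beta+O(1/|z|),\qquad z\to\infty\text{ in }\Omega,
\]
uniformly in $P$, where $\alpha\to1$ and $\beta\to1$. Hence $H$ has exactly one zero $\theta$ in $\Omega$. This zero is real and simple, and $\theta\to1$.

Define $\varphi(z)=H(pz)/H(z)$, and let $-A$ be its residue at $\theta$. Then $A\to q$, and $\varphi(z)=p-q\beta/(\alpha z)+O(|z|^{-2})$ at infinity. With $B=q\beta/\alpha-A$, which tends to $0$, write
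\[
\varphi(z)=p+\frac A{\theta-z}+\frac B{\rho+1-z}+R(z).
\]
The function $R$ is analytic on $\Omega$ and satisfies $|R(z)|\le C/(1+|z|^2)$ there, uniformly in $P$. It tends to $0$ pointwise on the line $\re z=\rho$.

By Laplace inversion along this line, $R$ is the transform of a real function $r$ on $(0,\infty)$. By dominated convergence,
\[
\sup_{x>0}e^{\rho x}|r(x)|\le\frac1{2\pi}\int_{-\infty}^\infty|R(\rho+it)|\dd t\longrightarrow0.
\]
So $\varphi$ is the transform of an atom $p$ at zero plus the density
\[
Ae^{-\theta x}+Be^{-(\rho+1)x}+r(x).
\]
Since $\theta<\rho$, this density is positive on all of $(0,\infty)$ when $P$ is close to $P_0$. As $\varphi(0)=1$, we have a probability distribution, and it has a finite exponential moment.

Finally, (10) gives $\varphi=P+qz^k/H$. Comparing with (5), we see that $b_k=q$, that $P$ is the polynomial of this distribution, and that $w=1/H$. Therefore $w(z)=\varphi(z)w(pz)$, which is Eq.\,(3). Different polynomials give different solutions with the same $k$th moment, so the solutions remain different after rescaling to mean $\mu$. \hfill$\square$

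\head{6. Concluding remarks}

\head{Remark 1.} The role of the number four can be read from (7). A transform has no poles in $\re z<0$, so $P$ must cancel the zeros of $1-z^ky$ in that half-plane. In the setting of Lemma 2, this determines $P$ if $k\le3$. If $k\ge4$, there are $2\lfloor k/4\rfloor$ further zeros, and leaving them uncancelled adds damped oscillations to the density. Only positivity can exclude these. It does so in Theorem 2(c), where the oscillations would dominate the tail. It fails to do so in Theorems 3 and 4, where the tail dominates them.

\head{Remark 2.} Theorem 4 gives a sufficient condition for non-uniqueness. We do not claim that the values $20/21$ and $11/12$ in Example 1 are the exact thresholds. Nor do we claim that the families in Theorems 3 and 4 contain all solutions.

\head{Remark 3.} The constant $1/10$ in Theorem 2(b) has not been optimized. Is the solution of order three unique for every admissible $T$? Is there, at every order, only one solution with mean $\mu$ among the mixtures of exponentials? The argument used for $k=2$ rests on the positivity of the kernel $e^{-u/\mu}$ attached to the single real zero of $P$. It does not carry over when the zeros are complex.

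\end{document}
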